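# Depth and Width in Peer Data Exchange Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the peer data exchange systems of Bertossi and Bravo, a peer repairs the data it receives and passes on the intersection of its repairs. We ask when one acyclic network of such peers can do the work of another. The *shape* of a network records which intermediate peers are accessible from which, directly or not. It also records the *width* of each, that is, the largest arity of a relation it passes on. In our setting, peers without constraints are not counted, the data domain is unordered, and the input may be distributed among the peers by any generic polynomial-time map.

We characterize exactly the queries computable with each nonempty shape, in terms of the orbits of the automorphism group of the input. We then attach a polytope to each shape, and prove that one nonempty shape can replace another if its polytope contains that of the other. The converse holds unless the polynomial hierarchy collapses to its fourth level. For chains of peers, containment is the weak dominance order on the widths. In particular, a single, sufficiently wide intermediate peer always suffices. On the other hand, under the same complexity assumption, one intermediate peer of width $r+1$ computes a query that no number of intermediate peers of width $r$ can compute.

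## 1 Introduction

In a *peer data exchange system* (PDES), several peers hold relational databases, and are related by data exchange constraints (DECs) and by trust. Bertossi and Bravo (2017) gave these systems a semantics based on repairs. A peer collects data from its neighbors. It then considers all the minimal ways of changing the combined data so that its constraints hold, leaving more trusted data untouched. The resulting instances are its *solutions*. What it passes on to other peers is their intersection, its *core*. The peer that receives the user's query returns the answers that hold in all its solutions.

Since an intersection is taken at every step, the arrangement of the peers is part of the semantics. This raises a design question: *when can one network do the work of another?* We may want to shorten a long chain of peers, or to replace a peer that sends wide relations by several that send narrow ones.

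**Example 1.1.** Peer $\mathtt S$ stores a directed graph $E$. Peers $\mathtt{P1}$ and $\mathtt{P2}$ store unary relations $R^1$ and $R^2$. Peer $\mathtt{P2}$ trusts $\mathtt S$ more than itself, and $\mathtt{P1}$ trusts $\mathtt{P2}$ more than itself. The DECs are
$$\Sigma(\mathtt{P2},\mathtt S)=\{\forall xy\,(E(x,y)\wedge R^2(x)\wedge R^2(y)\to\mathbf{false})\},$$
$$\Sigma(\mathtt{P1},\mathtt{P2})=\{\forall x\,(R^2(x)\wedge R^1(x)\to\mathbf{false})\}.$$
Let $E=\{(a,b)\}$ and $R^1=R^2=\{a,b,c\}$. The two solutions for $\mathtt{P2}$ have $R^2=\{a,c\}$ and $R^2=\{b,c\}$. So $\mathtt{P2}$ passes on $R^2(c)$, and $\mathtt{P1}$ answers the query $R^1(x)$ with $a$ and $b$.

Now let $E$ be a directed cycle on $n$ vertices, all of them stored in $R^2$. Rotating the cycle permutes the solutions, and therefore preserves the core. Whatever constraints we give to $\mathtt{P2}$, as long as they name no vertex, a unary relation in its core contains all the vertices or none. A binary relation could instead be any union of the $n$ classes of pairs at a given distance. □

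The example suggests that the answer depends on the symmetries of the data. We show that it depends on them through a single quantity.

Call a peer a *relay* if it has constraints and is not the queried peer. The *shape* $H$ of a system is its set of relays, ordered by accessibility, with each relay $v$ labeled by its width $w(v)$. When comparing shapes, we allow the constraints to be redesigned. We also allow the input $A$ to be redistributed by any polynomial-time map that respects isomorphisms. Let $f_r(A)$ be the number of orbits of the automorphism group of $A$ on $r$-tuples, and put
$$W_H(A)=\max_{C\text{ a chain of }H}\ \prod_{v\in C}f_{w(v)}(A).$$
Our first result characterizes the queries computable with a nonempty shape $H$. They are exactly those that can be decided in $\Pi^P_2$ given a single number of magnitude $O(W_H(A))$, whose lower bounds can be verified in $\Sigma^P_2$ (Propositions 3.1 and 3.2).

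Comparing shapes thus leads to inequalities between products of orbit counts. We determine which of these inequalities hold for all finite permutation groups (Proposition 4.1). This gives our main result, Proposition 4.2: each shape has an explicit polytope, and a nonempty shape $H'$ can replace $H$ if its polytope contains that of $H$. The condition is also necessary, assuming $\Pi^P_2\not\subseteq\Sigma^P_2/\mathrm{poly}$.

It follows that depth can always be exchanged for width. Under the same assumption, the opposite exchange is in general impossible without an order on the data. Moreover, two parallel branches may replace a chain that neither can replace alone.

Bertossi and Bravo determined the complexity of a single neighborhood and gave bounds for whole systems, but did not compare networks. The closest earlier results concern rounds of oracle queries (Beigel 1991; Buss and Hay 1991) and nested generalized quantifiers (Gottlob 1997). They apply to strings or ordered structures, where only the sum of the widths along a chain matters. Dawar, Gottlob and Hella (1998) gave evidence that the corresponding logical characterizations fail without an order. Our results describe exactly what happens for PDESs in that case.

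Section 2 recalls the semantics and defines shapes. Section 3 characterizes the queries computable with a shape, and Section 4 compares shapes. Related work is discussed in Section 5, and Section 6 concludes. Appendix A discusses the modeling choices, and Appendix B contains the proofs.

## 2 The Basic Scenario

### 2.1 Solutions and cores

We use the null-based semantics of Bertossi and Bravo (2017), cited below as BB. Peers have mutually disjoint schemas, in which we allow nullary predicates. The infinite data domain contains the constant $\mathit{null}$. The built-ins are $=$, $\neq$, $\mathbf{false}$, $\mathit{IsNull}$ and $\mathit{IsNotNull}$. Order is considered in Section 4.4.

A peer $\mathtt P$ owns finite sets $\Sigma(\mathtt P,\mathtt Q)$ of DECs over the schemas of $\mathtt P$ and $\mathtt Q$. The set $\Sigma(\mathtt P,\mathtt P)$ holds its local constraints, and $\Sigma(\mathtt P)$ is the union of all these sets. A *universal* DEC is a universally quantified implication from a conjunction of database atoms to a conjunction of disjunctions of atoms. All its variables occur in the antecedent. A *referential* DEC has existential quantifiers in the consequent (BB, Section 2).

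If $\mathtt Q\neq\mathtt P$ and $\Sigma(\mathtt P,\mathtt Q)\neq\emptyset$, we call $\mathtt Q$ a *neighbor* of $\mathtt P$. In this case, $\mathtt P$ trusts $\mathtt Q$ either more than itself or the same as itself. *Accessibility* is the reflexive and transitive closure of the neighbor relation. As in BB, the neighbor relation is acyclic.

Let $D$ consist of the local instance of $\mathtt P$ and the data received from its neighbors. The *restricted chase* of $D$ proceeds in rounds. Each round adds, in parallel, the database atoms in all the disjuncts of the consequents of violated instantiations of constraints, with $\mathit{null}$ for existential variables. There are exceptions for built-ins and existential joins, which will play no role here (BB, Definition 5.1 and Remark 5.1(b)).

A *candidate* is an instance that is contained in this chase, satisfies $\Sigma(\mathtt P)$ under the SQL-like treatment of $\mathit{null}$, and agrees with $D$ on the relations of more trusted neighbors. Containment in the chase is the requirement stated at the end of BB, Section 5.1.

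Write $\Delta$ for symmetric difference. A candidate $D'$ is *at least as close* to $D$ as a candidate $D''$ if every atom of $\Delta(D,D')\setminus\Delta(D,D'')$ arises from an atom of $\Delta(D,D'')\setminus\Delta(D,D')$ by replacing arguments with $\mathit{null}$. The *neighborhood solutions* are the candidates for which there is no strictly closer candidate. Their restrictions to the schema of $\mathtt P$ are the *solutions* for $\mathtt P$.

A peer with solutions sends its *core*, their intersection. A peer without solutions sends the mark $\mathbf{inc}$, and the receiver drops its DECs to that peer. The *peer consistent answers* to a query are those that hold in all the solutions for the queried peer.

We use the following properties of this semantics.

* **(F1)** Neighborhood solutions contain only $\mathit{null}$ and constants from $D$ and $\Sigma(\mathtt P)$. For a fixed schema, recognizing them is in coNP (BB, Proposition 5.1).
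* **(F2)** The definitions commute with every permutation of the domain that fixes $\mathit{null}$ and the constants in the DECs.
* **(F3)** A predicate that does not occur in $\Sigma(\mathtt P)$ is unchanged in every neighborhood solution, and has no influence on the other predicates. Indeed, the chase does not touch it, and closeness only compares atoms with the same predicate.
* **(F4)** If $D$ is null-free and $\Sigma(\mathtt P)$ consists of constant-free universal DECs, then all candidates are null-free. In this case satisfaction is classical, and closeness is inclusion of symmetric differences.

### 2.2 Systems and their shapes

To compare two networks, we give them the same input.

**Definition 2.1.** Let $\sigma$ be a schema with a unary predicate $\mathit{Dom}$. An *input* for $\sigma$ is a null-free instance $A$ in which $\mathit{Dom}^A$ is nonempty and contains all the constants of $A$. A *query* $q$ assigns to every input $A$ a relation $q(A)$ of fixed arity over $\mathit{Dom}^A$, and commutes with isomorphisms. It is *Boolean* if its arity is $0$. □

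**Definition 2.2.** A *system* for $\sigma$ consists of:

(a) an acyclic PDES schema, with arbitrary universal and referential DECs and arbitrary trust relationships;

(b) a peer, the *root*, from which all peers are accessible, and a conjunctive query $\mathcal Q$ over its schema;

(c) a finite set $K$ of constants that contains $\mathit{null}$ and those in (a) and (b);

(d) a *placement*, which maps every input $A$ that avoids $K$ to local instances for the peers over $\mathit{Dom}^A\cup K$. It must be computable in polynomial time and commute with isomorphisms.

The system *computes* $q$ if, for every input $A$ that avoids $K$, the root has a solution and the set of peer consistent answers to $\mathcal Q$ is $q(A)$. □

The simplest placement takes $\sigma$ to be the union of the peers' schemas, plus $\mathit{Dom}$, and gives each peer its own relations. Replication and first-order views are also placements.

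**Definition 2.3.** (a) A peer other than the root is a *source* if it owns no constraints, and a *relay* otherwise.

(b) A predicate of a relay $v$ is *exported* if it occurs in a DEC owned by another peer. The *width* $w(v)$ is the largest arity of an exported predicate of $v$, or $0$ if there is none.

(c) A *shape* is a finite partial order $(H,\prec)$ with a function $w:H\to\mathbb N$. The shape of a system is its set of relays with their widths, where $v\prec u$ iff $v\ne u$ and $v$ is accessible from $u$.

(d) $\mathcal C(H)$ is the class of queries computed by systems of shape $H$. □

A *chain* of $H$ is a linearly ordered subset, possibly empty. We write $[r_1,\dots,r_\ell]$ for the linearly ordered shape with widths $r_1,\dots,r_\ell$. The system in Example 1.1 has root $\mathtt{P1}$, source $\mathtt S$, and shape $[1]$.

**Remark 2.1.** Our positive results are unconditional. The negative ones use the assumption
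$$\Pi^P_2\not\subseteq\Sigma^P_2/\mathrm{poly}.\tag{NC}$$
If (NC) fails, the polynomial hierarchy collapses to $\Sigma^P_4$ (Yap 1983). □

## 3 The Queries Computable with a Given Shape

**Definition 3.1.** Let $\Gamma$ be a group of permutations of a finite nonempty set $\Omega$. We write $f_r(\Gamma)$ for its number of orbits on $\Omega^r$, so that $1=f_0\le f_1\le f_2\le\cdots$. The *capacity* of a shape $H$ is
$$W_H(\Gamma)=\max_{C\text{ a chain of }H}\ \prod_{v\in C}f_{w(v)}(\Gamma).$$
For an input $A$, the numbers $f_r(A)$ and $W_H(A)$ are those of its automorphism group $\mathrm{Aut}(A)$. □

**Example 3.1.** If $A$ is a linear order on $n$ elements, then $f_r(A)=n^r$, and $[1,1]$ and $[2]$ both have capacity $n^2$. If $A$ is a directed cycle on $n$ elements, their capacities are $1$ and $n$, respectively. □

**Definition 3.2.** (a) A *counter* is an isomorphism-invariant function $\mu$ from inputs to $\mathbb N$ such that $\{(A,i)\mid \mu(A)\ge i\}$ is in $\Sigma^P_2$.

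(b) A query $q$ is *determined* by $\mu$ if there is an isomorphism-invariant set $L\in\Pi^P_2$ such that, for all $A$ and $\bar a$,
$$\bar a\in q(A)\iff (A,\mu(A),\bar a)\in L.\qquad\square$$

A typical counter is the number of true formulas in a list of $\exists\forall$ quantified Boolean formulas. The next result says that the work of all the relays can be summarized by one counter.

**Proposition 3.1.** Let $H$ be a shape and $q\in\mathcal C(H)$. Then $q$ is determined by a counter $\mu$ with $\mu(A)\le c\,W_H(A)$, for some constant $c$ and all $A$. □

The counter is a weighted count of the orbits of atoms that are missing from the cores. The converse also holds.

**Proposition 3.2.** Let $H$ be a nonempty shape, and let $q$ be determined by a counter $\mu$ with $\mu(A)\le c\,W_H(A)$ for all $A$. Then $q\in\mathcal C(H)$.

The system can be chosen so that all DECs are universal and constant-free, and every peer trusts its neighbors more than itself. Its placement stores $A$ at a single source, and only Cartesian powers of $\mathit{Dom}^A$ at the other peers. □

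The relays along a chain compute the digits of $\mu(A)$, beginning with the most significant one. A digit is transmitted as a number of orbits missing from a core. No order on the data is needed, because a peer is powerful enough to number the orbits canonically.

**Example 3.2.** Let $A$ have nine elements and no nontrivial automorphism, and let $\mu(A)=47$. With shape $[2]$, the relay stores all 81 pairs, and 47 of them are missing from its core. With shape $[1,1]$, each relay stores the nine elements. Four are missing from the core of the first relay. The second one reads that core, and seven are missing from its own. □

Taking all shapes together, we obtain the expressive power of the semantics.

**Corollary 3.1.** A Boolean query is computed by some system iff, for some $r$ and $c$, a polynomial-time machine decides it with at most $c\log_2(2f_r(A))$ calls to a $\Sigma^P_2$ oracle on each input $A$. □

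## 4 Comparing Shapes

### 4.1 Profiles and orbit counts

Write $x_+=\max(x,0)$.

**Definition 4.1.** The *profile* of a chain $C$ is the finitely supported vector $\pi(C)=(\pi_0(C),\pi_1(C),\dots)$ with
$$\pi_t(C)=\sum_{v\in C}(w(v)-t)_+.$$
The *polytope* $\mathrm{Pol}(H)$ consists of the nonnegative vectors that are, coordinatewise, at most some convex combination of profiles of chains of $H$. The *total width* of $H$ is $h(H)=\max_C\pi_0(C)$. □

The containment $\mathrm{Pol}(H)\subseteq\mathrm{Pol}(H')$ can be decided by solving one linear program for each maximal chain of $H$.

**Proposition 4.1.** Let $H$ and $H'$ be shapes. Then $W_H(\Gamma)\le W_{H'}(\Gamma)$ holds for all finite permutation groups $\Gamma$ iff $\mathrm{Pol}(H)\subseteq\mathrm{Pol}(H')$. □

One direction follows from the convexity of $r\mapsto\log f_r$. For the other, we need groups for which $\log f_r$ is nearly proportional to $(r-t)_+$. Sharply $t$-transitive groups of large degree would do, but they do not exist for $t\ge4$. We use instead the group that permutes the positions of words of length $d^t$ over $d$ letters.

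### 4.2 The classification

**Proposition 4.2.** Let $H$ be a nonempty shape.

(a) If $H'$ is a nonempty shape and $\mathrm{Pol}(H)\subseteq\mathrm{Pol}(H')$, then $\mathcal C(H)\subseteq\mathcal C(H')$.

(b) Assume (NC). There is a Boolean query $q_H\in\mathcal C(H)$ such that $q_H\notin\mathcal C(H')$ for every shape $H'$ with $\mathrm{Pol}(H)\not\subseteq\mathrm{Pol}(H')$.

Hence, under (NC), nonempty shapes satisfy
$$\mathcal C(H)\subseteq\mathcal C(H')\iff\mathrm{Pol}(H)\subseteq\mathrm{Pol}(H').\qquad\square$$

Notice that $q_H$ depends only on $H$. Notice also that (b) needs some complexity assumption. If $\Sigma^P_2=\Pi^P_2$, then Proposition 3.1 puts every query computed by a system in $\Pi^P_2$. Such a query is determined by the zero counter, so all nonempty shapes become equivalent.

### 4.3 Trading depth for width

**Corollary 4.1.** For every nonempty shape $H$, we have $\mathcal C(H)\subseteq\mathcal C([h(H)])$. Under (NC), $\mathcal C(H)\not\subseteq\mathcal C([r])$ for every $r<h(H)$. □

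**Corollary 4.2.** Assume (NC). For every $r\ge0$, some Boolean query in $\mathcal C([r+1])$ is computed by no system whose relays all have width at most $r$. □

For chains we obtain weak dominance, also known as weak majorization (Marshall et al. 2011).

**Corollary 4.3.** Let $H$ and $H'$ be nonempty linearly ordered shapes. Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\lambda'_1\ge\lambda'_2\ge\cdots$ be their widths, sorted and padded with zeros. If
$$\lambda_1+\dots+\lambda_j\le\lambda'_1+\dots+\lambda'_j\quad\text{for all }j,$$
then $\mathcal C(H)\subseteq\mathcal C(H')$. Under (NC), the converse holds. □

For example, under (NC),
$$\mathcal C([1,1,1,1])\subsetneq\mathcal C([2,1,1])\subsetneq\mathcal C([2,2])\subsetneq\mathcal C([3,1])\subsetneq\mathcal C([4]).$$
For general shapes it is not enough to compare chains one at a time.

**Example 4.1.** Let $H=[2,1,1]$, $H_1=[3]$ and $H_2=[1,1,1,1,1]$. Their profiles are $(4,1,0)$, $(3,2,1)$ and $(5,0,0)$. Under (NC), the query $q_H$ is in neither $\mathcal C(H_1)$ nor $\mathcal C(H_2)$.

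Let $H'$ consist of $H_1$ and $H_2$ as two independent branches. Its polytope contains the midpoint $(4,1,\frac12)$ of their profiles, and so $\mathcal C(H)\subseteq\mathcal C(H')$. The underlying inequality is
$$f_2f_1^2\le\sqrt{f_3\,f_1^5}\le\max(f_3,f_1^5).$$
On every input, one of the branches has enough capacity. Which one it is depends on the symmetries of the input. □

### 4.4 The ordered case

Suppose that $\sigma$ has a distinguished binary predicate $<$. An input is *ordered* if $<$ is a strict linear order on $\mathit{Dom}$. On such inputs only the first coordinate of the polytope matters.

**Corollary 4.4.** Let $H$ and $H'$ be nonempty shapes. If $h(H)\le h(H')$, then every query in $\mathcal C(H)$ over a schema with $<$ agrees on ordered inputs with some query in $\mathcal C(H')$. Under (NC), the converse holds. □

## 5 Related Work

The structure of a peer network has been studied mainly in relation to decidability. Cyclic mappings make query answering undecidable under a first-order semantics (Halevy et al. 2003), and an epistemic semantics avoids this (Calvanese et al. 2004). For their own semantics, Bertossi and Bravo (2017) prove that membership in the core of a single neighborhood is $\Pi^P_2$-complete. They also indicate a $\Pi^P_3$ upper bound for whole systems. Bounds of this kind do not distinguish between shapes.

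Our construction for a single peer (Lemma 2) adapts the saturation technique of Eiter and Gottlob (1995). It follows the proof by Eiter, Gottlob and Mannila (1997) that disjunctive Datalog captures $\Sigma^P_2$. We include it because trust, deletions and the restricted chase have to be handled.

Certifying negative oracle answers by counting the positive ones is the census technique (Hemachandra 1989). Our counters are a second-level form of Krentel's (1988) optimization functions. Buss and Hay (1991) and Beigel (1991) showed how to merge rounds of parallel queries. The weights in our proof of Proposition 3.1 follow Gottlob's (1995) admissible weightings of query graphs, which Gharibian and Rudolph (2021) extended to larger classes of graphs. Lemma 3 is a version of Kadin's (1988) hard/easy argument; see Chang (2001) for a growing number of queries. Corollary 4.4 is essentially a transfer of these ideas to PDESs.

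Gottlob (1997) proved that, on ordered structures, first-order logic with Henkin quantifiers captures logarithmic space with an NP oracle. He also proved a normal form with two generalized quantifiers. Dawar et al. (1998) showed that such capturing results do not extend to unordered structures unless certain exponential hierarchies collapse. One level higher in the polynomial hierarchy, Corollary 3.1 gives an exact characterization without order, and Corollary 4.1 gives a normal form.

The idea of ordering classes of indistinguishable tuples, and measuring resources by their number, goes back to Abiteboul and Vianu (1995). Dawar and Hella (1995) use it for generalized quantifiers. Hella's (1996) unconditional arity hierarchy restricts the relations that a quantifier *reads*. Width is a different resource, since a relay may read the whole input and is restricted only in what it *sends*.

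The log-convexity of orbit counts is a standard consequence of the orbit-counting lemma. Counting orbits of product actions by multisets is also standard (cf. Cameron et al. 2008). Taking logarithms to describe all valid multiplicative inequalities by a cone is the method of tropicalization, used for graph densities by Blekherman et al. (2022). We are not aware of an earlier statement of Proposition 4.1, or of a classification like Proposition 4.2 for any form of nested queries.

## 6 Conclusions

We have characterized the queries computable with each nonempty shape of acyclic PDES. Under (NC), the inclusions between these classes are exactly the inclusions between the polytopes of the shapes. On ordered data the comparison reduces to one number, the total width. On unordered data it also matters how that width is divided among the relays.

Two restricted settings remain open. One prescribes the edges of the network, and not only its accessibility relation. The other allows relays no data of their own. Our negative results apply to both, but our constructions do not (cf. Appendix A).

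## Appendix A Discussion

### A.1 On edges and accessibility

A shape records accessibility. In the system built for Proposition 3.2, each relay has DECs to the source and to every relay below it, and the root has DECs to all peers. If these direct edges were forbidden, digits would have to be forwarded, and a narrow relay might be unable to carry the digit of a wider one. Proposition 3.1 holds whatever the edges are, but we do not claim that it is tight for every prescribed set of edges.

### A.2 On local data

In our construction a relay starts with a full table, and tuples are removed from it. There is a reason for this. In the situation of (F4), an atom that is absent from the initial instance belongs to all neighborhood solutions iff it belongs to all candidates. This is a coNP condition. With universal DECs and null-free data, the full $\Pi^P_2$ power of a core therefore comes from the atoms that the peer already stores.

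### A.3 On the repair semantics

Proposition 3.1 uses only (F1)–(F3), and Proposition 3.2 uses only universal DECs on null-free data. All our results therefore also hold for systems with universal DECs under the usual symmetric-difference repairs.

## Appendix B Proofs of Results

### B.1 Orbits and single peers

The first lemma is the standard computation of canonical forms with an NP oracle (cf. Blass and Gurevich 1984).

**Lemma 1.** For fixed $\sigma$ and $r$, the following can be computed from an input $A$ in polynomial time with an NP oracle:

(a) an encoding of $A$ that depends only on its isomorphism type;

(b) an isomorphism-invariant map $\mathit{rank}$ from $(\mathit{Dom}^A)^r$ onto $\{0,\dots,f_r(A)-1\}$ whose fibers are the orbits of $\mathrm{Aut}(A)$.

*Proof.* Let the *code* of $\bar a$ be the lexicographically least encoding of $(A,\bar a)$ over all bijections from $\mathit{Dom}^A$ to $\{1,\dots,|\mathit{Dom}^A|\}$. It can be found by prefix search with an NP oracle. The code of the empty tuple gives (a). Two tuples have the same code iff they lie in the same orbit. For (b), let $\mathit{rank}(\bar a)$ be the number of distinct codes of $r$-tuples that are smaller than the code of $\bar a$. □

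**Lemma 2.** Let $\tau$ be a schema that contains $\mathit{Dom}$ and whose predicates belong to some given peers. Let $\varphi_1,\dots,\varphi_k$ be queries over $\tau$ that are decidable in $\Pi^P_2$, of arities $r_1,\dots,r_k$. There is a peer $\mathtt P$, with predicates $O_1,\dots,O_k$ among others, such that:

(a) Its neighbors are the owners of the predicates in $\tau$, and it trusts them more than itself. Its DECs are universal and constant-free, and mention only its own predicates and those in $\tau$.

(b) Suppose that the neighbors have solutions, and that their cores, restricted to $\tau$, form an input $B$. Let the local instance of $\mathtt P$ consist of all atoms $O_i(\bar a)$ with $\bar a\in(\mathit{Dom}^B)^{r_i}$. Then $\mathtt P$ has a solution, and the extension of $O_i$ in its core is $\varphi_i(B)$.

*Proof.* By (F3), we may ignore the neighbors' predicates outside $\tau$. Then (F4) applies. We omit universal quantifiers.

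*Copies.* For every $R\in\tau$, peer $\mathtt P$ has a predicate $R'$ and the DECs $R(\bar z)\to R'(\bar z)$ and $R'(\bar z)\to R(\bar z)$. By trust, $R'$ equals $R^B$ in every candidate. All the remaining constraints are local. Their antecedents tacitly contain $\mathit{Dom}'(z)$ for each of their variables $z$, and for one additional variable.

*The chase.* We use a nullary predicate $\mathit{Pad}$ with the constraint $\to\mathit{Pad}$. For every auxiliary predicate $Z$ introduced below, we add the constraint $\to Z(\bar z)\vee\mathit{Pad}$.

The first round of the chase adds only the copies, because every other constraint has a primed atom in its antecedent. In the second round, the padding constraints are violated at all tuples. So the chase contains $\mathit{Pad}$ and all auxiliary atoms over $\mathit{Dom}^B$, and it contains no other constants. Every candidate contains $\mathit{Pad}$, so the padding constraints have no further effect.

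Neighborhood solutions therefore correspond to the *minimal models* over $\mathit{Dom}^B$ of the constraints below. Here models are compared by inclusion of their inserted auxiliary atoms and deleted $O_i$-atoms.

*Independent groups.* Each $\varphi_i$ has its own auxiliary predicates. These carry $r_i$ extra arguments, which are the same throughout each constraint. The ground constraints thus split into groups indexed by pairs $(i,\bar a)$, and different groups share no modifiable atom. A minimal model is a choice of a minimal model for each group. We fix one group, and omit $i$ and the extra arguments.

By Fagin (1974) and Stockmeyer (1976), every isomorphism-invariant $\Sigma^P_2$ property of finite structures is definable by a second-order formula $\exists\bar X\,\forall\bar Y\,\psi$ with $\psi$ first-order. Choose $\psi$ in negation normal form so that
$$\bar a\notin\varphi(B)\iff B\models\exists\bar X\,\forall\bar Y\,\psi(\bar a).\tag{1}$$

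*Outer predicates.* These are the members of $\bar X$, the predicates $\mathit{Lt}$, $\mathit{Succ}$, $\mathit{First}$ and $\mathit{Last}$, and a partner $\hat X$ for each predicate $X$ just listed. We impose
$$\to X(\bar z)\vee\hat X(\bar z),\qquad X(\bar z)\wedge\hat X(\bar z)\to\mathbf{false},$$
the universal axioms saying that $\mathit{Lt}$ is a strict linear order, and
$$\mathit{Succ}(x,y)\to\mathit{Lt}(x,y),\qquad \mathit{Succ}(x,y)\wedge\mathit{Lt}(x,z)\wedge\mathit{Lt}(z,y)\to\mathbf{false},$$
$$\mathit{First}(x)\wedge\mathit{Lt}(y,x)\to\mathbf{false},\qquad \mathit{Last}(x)\wedge\mathit{Lt}(x,y)\to\mathbf{false}.$$
A *guess* is an interpretation of the outer predicates that satisfies these constraints. In a guess, $\mathit{Succ}$ is a subset of the successor relation of $\mathit{Lt}$, while $\mathit{First}$ and $\mathit{Last}$ can contain only the respective endpoint. Guesses exist, and distinct guesses are incomparable under inclusion.

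*Inner predicates.* These are $Y$ and $\hat Y$ for each $Y\in\bar Y$, a predicate $T_\chi$ for each subformula $\chi$ of $\psi$, and a predicate $U_\chi$ for each subformula that begins with $\forall$. The arguments of $T_\chi$ are the free variables of $\chi$. The constraints are:

1. $\to Y(\bar z)\vee\hat Y(\bar z)$.
2. $\chi^\circ\to T_\chi$, for each literal $\chi$. Here $\chi^\circ$ is obtained by priming the predicates of $\tau$, and replacing $\neg X$ by $\hat X$ and $\neg Y$ by $\hat Y$. If $\chi^\circ$ is a negated primed atom or an (in)equality, we write the constraint equivalently with its negation in the consequent.
3. $T_\alpha\wedge T_\beta\to T_{\alpha\wedge\beta}$, $\;T_\alpha\to T_{\alpha\vee\beta}$, $\;T_\beta\to T_{\alpha\vee\beta}$, and $T_\alpha\to T_{\exists y\,\alpha}$, for the subformulas of these forms.
4. For $\chi(\bar z)=\forall y\,\alpha(\bar z,y)$:
$$\mathit{First}(y)\wedge T_\alpha(\bar z,y)\to U_\chi(\bar z,y),$$
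$$U_\chi(\bar z,y)\wedge\mathit{Succ}(y,y')\wedge T_\alpha(\bar z,y')\to U_\chi(\bar z,y'),$$
$$U_\chi(\bar z,y)\wedge\mathit{Last}(y)\to T_\chi(\bar z).$$
5. $T_\psi\to Z(\bar z)$, for each inner predicate $Z$.
6. $T_\psi\wedge O\to\mathbf{false}$.

*Correctness.* For a guess $g$, let $M_g$ extend $g$ by inserting all inner atoms and deleting $O$. This is a model, so solutions exist. Moreover, every model with guess $g$ lies below $M_g$.

A minimal model that deletes $O$ contains $T_\psi$, since otherwise $O$ could be restored. By constraint 5, it is then some $M_g$. In turn, $M_g$ is minimal iff every model with guess $g$ contains $T_\psi$. So $O$ is missing from the core iff
$$\text{for some guess }g,\text{ every model with guess }g\text{ contains }T_\psi.\tag{2}$$

Suppose that the right side of (1) holds. Let $g$ consist of a witness $\bar X$ and a linear order with its full successor relation and both endpoints. Take any model with guess $g$, and read $\bar Y$ off it. By constraint 1, each $\hat Y$ contains the complement of $Y$. By constraints 2–4 and induction on $\chi$, the predicate $T_\chi$ contains all tuples that satisfy $\chi$. Since $\psi$ is true, the model contains $T_\psi$, and (2) holds.

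Suppose that the right side of (1) fails, and let $g$ be any guess. Choose $\bar Y$ that falsifies $\psi$ together with the $\bar X$ of $g$. Let $\hat Y$ be the complement of $Y$, and let $T_\chi$ be the set of tuples that satisfy $\chi$. Let $U_{\forall y\,\alpha}(\bar z,y)$ hold iff $\alpha(\bar z,y')$ holds for all $y'$ up to and including $y$ in the order $\mathit{Lt}$. Keep $O$. This is a model with guess $g$ and without $T_\psi$, so (2) fails. □

### B.2 Proofs for Section 3

**Proof of Proposition 3.1.** Fix a system of shape $H$ that computes $q$. Let $A$ be an input, renamed if necessary so that it avoids $K$. We let $\mathrm{Aut}(A)$ act on $\mathit{Dom}^A\cup K$ by fixing $K$ pointwise.

*Items and states.* An *item* of a relay $v$ is either the symbol $\top$, or an orbit of atoms over $\mathit{Dom}^A\cup K$ whose predicate is exported by $v$. Let $m_v$ be the number of items of $v$.

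An orbit of atoms with a given $r$-ary predicate is determined by the positions and values of its constants from $K$, together with an orbit for the remaining positions. There are thus at most $(|K|+1)^rf_r(A)$ such orbits. Hence $m_v\le c_1f_{w(v)}(A)$, for a constant $c_1\ge1$ that depends only on the system.

A *state* $\xi$ assigns to each relay $v$ a set $\xi_v$ of its items. The *message* of $v$ in $\xi$ is $\mathbf{inc}$ if $\top\notin\xi_v$. Otherwise it is the set of exported atoms over $\mathit{Dom}^A\cup K$ whose orbits are not in $\xi_v$. For a relay or root $u$, let $\mathit{Sol}_\xi(u)$ be its set of solutions when sources send their stored data and relays send their messages in $\xi$.

The item $\top$ of $v$ is *confirmed* in $\xi$ if $\mathit{Sol}_\xi(v)\ne\emptyset$. An orbit of $v$ is *confirmed* in $\xi$ if some member of $\mathit{Sol}_\xi(v)$ omits one of its atoms. Both conditions depend only on the sets $\xi_{v'}$ with $v'\prec v$. A state is *sound* if all its items are confirmed in it.

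By induction along $\prec$, there is a unique state $\xi^*$ in which each $\xi^*_v$ is the set of all confirmed items of $v$. We claim that $\mathit{Sol}_{\xi^*}(u)$ is the actual set of solutions for $u$. By (F1), (F2) and the invariance of the placement, the actual core of each relay with solutions is a union of orbits of atoms over $\mathit{Dom}^A\cup K$. So, if the claim holds for a relay $v$, its message in $\xi^*$ is the exported part of its actual core, or $\mathbf{inc}$ if it has no solution. By (F3), only the exported part matters to other peers. The claim follows by induction.

*Scores.* Define weights, starting from the maximal relays, and then scores, by
$$\omega_v=1+\sum_{u\succ v}m_u\omega_u,\qquad \mathit{score}(\xi)=\sum_v\omega_v|\xi_v|.$$
We show that every sound state $\xi\neq\xi^*$ has a smaller score than $\xi^*$.

Let $V$ be the set of $\prec$-minimal relays among those at which the two states differ. For $v\in V$, the items of $v$ confirmed in $\xi$ are exactly those of $\xi_v^*$. By soundness, $\xi_v\subsetneq\xi_v^*$. Every other relay $u$ at which the states differ lies above a member of $V$, and contributes at most $m_u\omega_u$ to $\mathit{score}(\xi)$. Therefore
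$$\mathit{score}(\xi^*)-\mathit{score}(\xi)\ \ge\ \sum_{v\in V}\Big(\omega_v-\sum_{u\succ v}m_u\omega_u\Big)=|V|>0.$$

*The counter.* Put $\mu(A)=\mathit{score}(\xi^*)$. Unfolding the recursion shows that $m_v\omega_v$ is the sum of $\prod_{u\in C}m_u$ over the chains $C$ with least element $v$. Hence
$$\mu(A)\le\sum_{C\ne\emptyset}\ \prod_{u\in C}m_u\le(2c_1)^{|H|}\,W_H(A).$$

We have $\mu(A)\ge i$ iff some sound state has score at least $i$. A nondeterministic polynomial-time machine with an NP oracle can test this. It computes the orbits by Lemma 1, and guesses a state together with a confirming neighborhood solution for each of its items. It then verifies these solutions by (F1). Since $\mu$ is isomorphism-invariant by (F2), it is a counter.

Finally, let $(A,i,\bar a)\in L$ iff, for every sound state $\xi$ of score $i$, the tuple $\bar a$ is an answer to $\mathcal Q$ in every member of $\mathit{Sol}_\xi(\text{root})$. By the same arguments, $L$ is invariant and its complement is in $\Sigma^P_2$. The only sound state of score $\mu(A)$ is $\xi^*$. So $(A,\mu(A),\bar a)\in L$ iff $\bar a\in q(A)$. □

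**Proof of Proposition 3.2.** We may assume that $c$ is a positive integer. Let $L$ be as in Definition 3.2. The system has a source that stores $A$, a relay for each element of $H$, and a root.

For each maximal chain $C=(v_1\prec\dots\prec v_\ell)$, relay $v_j$ has $c$ predicates $O^C_{j,0},\dots,O^C_{j,c-1}$ of arity $w(v_j)$. Put
$$n_j=f_{w(v_j)}(A),\qquad b_j=c\,n_j+1,\qquad \beta_j=b_{j+1}\cdots b_\ell,$$
so that $\beta_0=b_1\cdots b_\ell$ and $\beta_\ell=1$.

The *slot* of an atom $O^C_{j,i}(\bar a)$ is the number $i\,n_j+\mathit{rank}(\bar a)$. The slots range over $0,\dots,b_j-2$. Given arbitrary extensions of these predicates, let $d_j$ be the number of slots that have an absent atom. Put $p^C_0=0$ and $p^C_j=p^C_{j-1}+d_j\beta_j$.

Each relay reads $A$ and the $O$-predicates of all the relays below it. We require that an atom of $v_j$ for the chain $C$, with slot $s$, belongs to the core iff
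$$\mu(A)<p^C_{j-1}+(s+1)\beta_j.\tag{3}$$
By Lemma 1, the right side is computable in polynomial time with an NP oracle, invariantly under isomorphisms. So (3) defines $\Pi^P_2$ queries on the data that the relay reads. Lemma 2, applied to each relay with the queries for all the maximal chains through it, provides the constraints and the local instance.

By (3) and induction on $j$, we have $p^C_j\le\mu(A)$ and
$$d_j=\min\Big(b_j-1,\ \Big\lfloor\frac{\mu(A)-p^C_{j-1}}{\beta_j}\Big\rfloor\Big).$$
If $\mu(A)<\beta_0$, the same induction gives $\mu(A)-p^C_j<\beta_j$, and hence $p^C_\ell=\mu(A)$.

Some maximal chain attains the maximum in the definition of $W_H(A)$. It is nonempty, so it satisfies $\beta_0>c\,n_1\cdots n_\ell\ge\mu(A)$. Therefore
$$\max_C p^C_{|C|}=\mu(A).$$

The root reads $A$ and all the $O$-predicates. By Lemma 2, we can give it a predicate $\mathit{Ans}$ whose extension in the core is $\{\bar a\mid(A,\max_Cp^C_{|C|},\bar a)\in L\}=q(A)$. These are the peer consistent answers to $\mathit{Ans}(\bar x)$. The exported predicates of the relays are exactly the $O$-predicates, so the shape is $H$. □

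**Proof of Corollary 3.1.** Let $q\in\mathcal C(H)$, and let $r$ bound the widths in $H$. Proposition 3.1 gives a counter $\mu(A)=O(f_r(A)^{|H|})$ that determines $q$. Doubling followed by binary search finds $\mu(A)$ with $O(\log(\mu(A)+2))$ oracle calls. One more call decides membership in $L$.

Conversely, let a machine be given, with $c$ a positive integer. Put $\ell=\lfloor c\log_2(2f_r(A))\rfloor$. For $y\in\{0,1\}^\ell$, run the machine on the encoding of Lemma 1(a), answering its calls with the successive bits of $y$. Stop it if it exceeds its time bound or makes more than $\ell$ calls. Call $y$ *sound* if every call answered with $1$ belongs to the oracle. Let $\mu(A)$ be the largest sound string, read as a binary number. By Lemma 1, $\mu$ is a counter.

The string of correct answers, padded with ones, is sound. A larger string first differs from it by answering a negative call with $1$, and is not sound. So $\mu(A)$ gives the correct answers, and $\mu$ determines $q$. Since $\mu(A)<2^cf_r(A)^c$, Proposition 3.2 applies to a chain of $c$ relays of width $r$. □

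### B.3 Proofs for Section 4

**Proof of Proposition 4.1.** Let $\rho\ge1$ bound all the widths in $H$ and $H'$. We regard profiles as vectors with coordinates $t=0,\dots,\rho-1$.

*Containment implies the inequality.* By the orbit-counting lemma, $f_r(\Gamma)$ is the average of $\mathrm{fix}(\gamma)^r$ over $\gamma\in\Gamma$. Here $\mathrm{fix}(\gamma)$ is the number of fixed points, and $0^0=1$. The Cauchy–Schwarz inequality gives $f_r^2\le f_{r-1}f_{r+1}$ for $r\ge1$.

Put $a(r)=\log f_r(\Gamma)$. The numbers
$$\alpha_0=a(1),\qquad \alpha_t=a(t+1)-2a(t)+a(t-1)\quad(1\le t<\rho)$$
are nonnegative. As $a(0)=0$, we have $a(r)=\sum_t\alpha_t(r-t)_+$ for $0\le r\le\rho$. Hence
$$\log W_H(\Gamma)=\max_C\langle\alpha,\pi(C)\rangle=\max_{x\in\mathrm{Pol}(H)}\langle\alpha,x\rangle.$$
The same holds for $H'$, and the inequality follows.

*Non-containment gives a counterexample.* The set $\mathrm{Pol}(H')$ is convex, and closed downwards among nonnegative vectors. So some chain $C$ of $H$ has $\pi(C)\notin\mathrm{Pol}(H')$. The compact convex hull of the profiles of $H'$ is then disjoint from the closed convex set $\pi(C)+\mathbb R_{\ge0}^\rho$. Strict separation gives a vector $\alpha$ with
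$$\langle\alpha,\pi(C)\rangle>\langle\alpha,\pi(C')\rangle\quad\text{for all chains }C'\text{ of }H'.\tag{4}$$
This $\alpha$ is nonnegative, because it is bounded below on $\pi(C)+\mathbb R_{\ge0}^\rho$. After perturbing and scaling, we may assume that $\alpha$ is integral.

For $d\ge2$ and $k=d^t$, let $\Gamma_t$ be the symmetric group on $k$ positions, acting on the words of length $k$ over $d$ letters. An $r$-tuple of words is an $r\times k$ matrix, and its orbit is given by the multiset of its columns. Thus
$$f_r(\Gamma_t)=\binom{d^r+k-1}{k}.$$
This number is at least $1$, and at least $d^{rk}/k!\ge d^{k(r-t)}$. It is at most $(e(d^r+k)/k)^k=e^k(d^{r-t}+1)^k$. So, for all $r\geq0$,
$$d^{k(r-t)_+}\le f_r(\Gamma_t)\le(2e)^k\,d^{k(r-t)_+}.\tag{5}$$

Let $\Gamma$ be the direct product of $\alpha_td^{\rho-t}$ copies of $\Gamma_t$, for $t=0,\dots,\rho-1$, acting on the Cartesian product of the underlying sets. Orbit counts multiply under this product. With $\kappa=\log(2e)\sum_t\alpha_t$, inequality (5) gives
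$$0\ \le\ d^{-\rho}\log f_r(\Gamma)-\log d\,\sum_t\alpha_t(r-t)_+\ \le\ \kappa.$$
We sum this along chains. Since the two sides of (4) are integers, we obtain
$$d^{-\rho}\big(\log W_H(\Gamma)-\log W_{H'}(\Gamma)\big)\ \ge\ \log d-\kappa|H'|.$$
The right side is positive for large $d$. □

The next lemma says that a parity of $m$ membership questions cannot be obtained from a function with values below $m$, except by certifying non-membership.

**Lemma 3.** Let $S\subseteq\{0,1\}^F$ be nonempty. Let $g$ map $m$-tuples of strings in $\{0,1\}^F$ to $\{0,\dots,m-1\}$, with
$$g(x_1,\dots,x_m)\equiv|\{i\mid x_i\in S\}|\pmod 2.$$
Then there are numbers $j,M<m$ and strings $x_1,\dots,x_j\in\{0,1\}^F$ such that, for all $x\in\{0,1\}^F$,
$$x\notin S\iff g(x_1,\dots,x_j,x,y_{j+2},\dots,y_m)>M\ \text{ for some }y_{j+2},\dots,y_m\in S.$$

*Proof.* For $j\le m$ and $x_1,\dots,x_j\notin S$, let $G(x_1,\dots,x_j)$ be the maximum of $g(x_1,\dots,x_j,y_{j+1},\dots,y_m)$ over $y_{j+1},\dots,y_m\in S$. It is congruent to $m-j$ modulo $2$.

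Call the sequence $x_1,\dots,x_j$ *low* if $G(x_1,\dots,x_j)\le m-1-j$. The empty sequence is low, and no sequence of length $m$ is low. Take a longest low sequence $x_1,\dots,x_j$, and put $M=G(x_1,\dots,x_j)$.

If $x\in S$, all the values of $g$ in the statement are at most $M$, by the definition of $G$. If $x\notin S$, the sequence extended by $x$ is not low, so $G(x_1,\dots,x_j,x)\ge m-1-j\ge M$. Its parity differs from that of $M$. Hence it exceeds $M$. □

**Proof of Proposition 4.2.** (a) By Proposition 4.1, $W_H(A)\le W_{H'}(A)$ for all inputs $A$. Apply Proposition 3.1 to $H$ and then Proposition 3.2 to $H'$.

(b) Let $\rho$ be the largest width in $H$. If $\rho=0$, then $\mathrm{Pol}(H)=\{0\}$ is contained in every polytope, and a constant query will do. So assume $\rho\ge1$. Fix a $\Sigma^P_2$-complete set $\mathit{SAT}_2$ of binary strings, encoded so that appending a $0$ does not affect membership.

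*The query.* The input schema has $\mathit{Dom}$, a predicate $\mathit{Pre}$ of arity $2\rho$, and a predicate $\mathit{Bit}$ of arity $(|H|+1)\rho$. If $\mathit{Pre}$ is not a total preorder on the $\rho$-tuples of $A$, put $\mu_H(A)=0$.

Otherwise, let $E_1,\dots,E_F$ be the classes of the preorder, in increasing order. List the index tuples $(i_0,\dots,i_{|H|})\in\{1,\dots,F\}^{|H|+1}$ lexicographically. For each of them, write $1$ if $\mathit{Bit}$ meets $E_{i_0}\times\dots\times E_{i_{|H|}}$, and $0$ otherwise. Cut the resulting string into $F^{|H|}$ blocks of length $F$. Let $\mu_H(A)$ be the number of members of $\mathit{SAT}_2$ among the first $\min(W_H(A),F^{|H|})$ blocks.

Let $q_H(A)$ be true iff $\mu_H(A)$ is even. By Lemma 1, $\mu_H$ is a counter. It is at most $W_H$ and determines $q_H$. So $q_H\in\mathcal C(H)$ by Proposition 3.2.

*A small counter with the same parity.* Suppose that $q_H\in\mathcal C(H')$ and $\mathrm{Pol}(H)\not\subseteq\mathrm{Pol}(H')$. Proposition 3.1 gives a counter $\mu\le c\,W_{H'}$ that determines $q_H$ through a set $L\in\Pi^P_2$. Put $\nu(A)=2\mu(A)$ if $q_H(A)$ is true, and $\nu(A)=2\mu(A)+1$ otherwise. Then
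$$\nu(A)\ge2i\iff\mu(A)\ge i,$$
$$\nu(A)\ge2i+1\iff\mu(A)\ge i+1\ \text{ or }\ \big(\mu(A)\ge i\text{ and }(A,i)\notin L\big).$$
So $\nu$ is a counter. It has the same parity as $\mu_H$, and $\nu\le2c\,W_{H'}+1$.

*Symmetric inputs.* By Proposition 4.1, there is a group $\Gamma$ on a finite set $\Omega$ with
$$\theta:=W_H(\Gamma)\ >\ \theta':=W_{H'}(\Gamma)\ \ge\ 1.$$
In particular, $f_\rho(\Gamma)\ge2$. For $N\ge1$, let $\Gamma^N$ act coordinatewise on $\Omega^N$, so that $f_r(\Gamma^N)=f_r(\Gamma)^N$. Put
$$F=f_\rho(\Gamma)^N\ge2^N,\qquad m=\theta^N\le F^{|H|}.$$

For strings $\bar x=(x_1,\dots,x_m)$ of length $F$, define an input $A(\bar x)$ with domain $\Omega^N$ as follows. The classes of $\mathit{Pre}$ are the $F$ orbits of $\Gamma^N$ on $\rho$-tuples. These correspond to $N$-tuples of orbits of $\Gamma$, and we order them lexicographically. The relation $\mathit{Bit}$ is the union of products of classes that spells $x_1\cdots x_m$, followed by zeros. Since $\Gamma$ is fixed and $F\ge2^N$, this input can be built in time polynomial in $F$.

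Both relations are invariant under $\Gamma^N$, so $\Gamma^N\subseteq\mathrm{Aut}(A(\bar x))$. This gives $W_{H'}(A(\bar x))\le(\theta')^N$.

Conversely, every automorphism maps each class of $\mathit{Pre}$ to itself, because a finite linear order is rigid. The two groups therefore have the same orbits on $\rho$-tuples. By repeating coordinates, they have the same orbits on $r$-tuples for all $r\le\rho$. Hence $W_H(A(\bar x))=m$, and $\mu_H(A(\bar x))$ is the number of indices $i$ with $x_i\in\mathit{SAT}_2$.

*The collapse.* For all large $N$, we have $2c(\theta')^N+1<m$, and $\mathit{SAT}_2$ has a member of length $F$. So Lemma 3 applies to $S=\mathit{SAT}_2\cap\{0,1\}^F$ and $g(\bar x)=\nu(A(\bar x))$.

Take the resulting $j$, $M$ and $x_1,\dots,x_j$ as advice. Its length is polynomial in $F$. Since $\nu$ is a counter, the lemma expresses $x\notin\mathit{SAT}_2$, for strings $x$ of length $F$, as a $\Sigma^P_2$ condition on $x$ and the advice.

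The lengths $F$ form a geometric progression. Every string can therefore be padded with zeros to one of these lengths, with linear growth. Thus the $\Pi^P_2$-complete complement of $\mathit{SAT}_2$ is in $\Sigma^P_2/\mathrm{poly}$, which contradicts (NC). □

**Proof of Corollary 4.1.** Every chain $C$ of $H$ satisfies $\pi_t(C)\le(\pi_0(C)-t)_+\le(h(H)-t)_+$. So $\mathrm{Pol}(H)\subseteq\mathrm{Pol}([h(H)])$. For $r<h(H)$, containment in $\mathrm{Pol}([r])$ fails in coordinate $0$. Apply Proposition 4.2. □

**Proof of Corollary 4.2.** We have $\pi_r([r+1])=1$, whereas $\pi_r$ vanishes on every chain whose widths are at most $r$. By Proposition 4.2(b), the query $q_{[r+1]}$ has the required property. □

**Proof of Corollary 4.3.** For linearly ordered shapes, containment of the polytopes means that $\pi_t(H)\le\pi_t(H')$ for all $t$. Put $\Lambda_j=\lambda_1+\dots+\lambda_j$, with $\Lambda_0=0$.

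We have $\pi_t(H)\ge\Lambda_j-jt$ for all $j$ and $t$. Equality holds when $j$ is the number of widths above $t$, and also when $j\ge1$ and $t=\lambda_j$. Hence
$$\pi_t(H)=\max_{j\ge0}(\Lambda_j-jt),\qquad \Lambda_j=\min_{t\ge0}(\pi_t(H)+jt).$$
The same identities hold for $H'$. So the inequalities between profiles are equivalent to those between partial sums. Apply Proposition 4.2. □

**Proof of Corollary 4.4.** An ordered input $A$ with $n$ elements has no nontrivial automorphism, so $W_H(A)=n^{h(H)}$.

Let $h(H)\le h(H')$ and $q\in\mathcal C(H)$. Take $\mu$ and $L$ from Proposition 3.1, and redefine $\mu$ to be $0$ on inputs that are not ordered. The new counter is $O(W_{H'})$. Together with $L$, it determines a query that agrees with $q$ on ordered inputs. This query is in $\mathcal C(H')$ by Proposition 3.2.

Now let $h(H)>h(H')$. Define $q_H$ as in the proof of Proposition 4.2(b), over the schema extended by $<$. Suppose that some query in $\mathcal C(H')$ agrees with it on ordered inputs, and build $\nu$ from that query.

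Take for $\Gamma$ the trivial group on two points, so that $\theta=2^{h(H)}>2^{h(H')}=\theta'$. Add the lexicographic order to each $A(\bar x)$. The rest of that proof uses the parity of $\nu$ only on the inputs $A(\bar x)$, which are now ordered. It therefore applies unchanged, and contradicts (NC). □
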